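\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

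\title{A Variance-Reduced Primal-Dual Splitting Algorithm with Bregman Distances that Calls Each Operator at Its Own Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study composite problems with infimal convolutions and finite sums in arbitrary finite-dimensional normed spaces. We construct a stochastic primal-dual splitting method with separate bounds on the number of calls to every gradient, to the linear operator, and to each Bregman proximity operator. All these bounds are simultaneously optimal among zero-respecting methods, up to absolute constants and an additive $\log\log n$ calls per gradient in a sum of $n$ terms. The linear operator may itself be a sum of $m$ terms. Its cost is then governed by the $\ell_{2/3}$ quasi-norm of their norms, which is optimal up to a factor $\sqrt{\log (2m)}$. We also obtain high-probability bounds and, under relative strong convexity, an accelerated linear rate.
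\end{abstract}

\section{Introduction}

Variance reduction makes a finite sum cheaper to minimize because each summand is consulted only rarely. Splitting methods handle a composite objective by activating its parts one at a time. When the two are combined, all parts are usually activated in every iteration, so the hardest part decides how often the others are used. We remove this dependence for the following problem, considered by Nguyen and V\~u \cite{NV}.

\begin{problem}\label{prob}
Let $\XX$ and $\YY$ be finite-dimensional real normed spaces, let $f\in\Gamma_0(\XX)$ and $g\in\Gamma_0(\YY)$, and let
\[
h=\frac1n\sum_{i=1}^n h_i,\qquad \ell=\frac1{n'}\sum_{j=1}^{n'}\ell_j,\qquad K=\sum_{l=1}^m K_l,
\]
where $h_i\colon\XX\to\RR$ and $\ell_j\colon\YY^*\to\RR$ are convex and differentiable and $K_l\colon\XX\to\YY$ is linear. We wish to solve the primal-dual pair
\[
\min_{x\in\XX}\ h(x)+(\ell^*\,\square\, g)(Kx)+f(x),\qquad
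\min_{v\in\YY^*}\ (h+f)^*(-K^*v)+g^*(v)+\ell(v).
\]
\end{problem}

The setting of \cite{NV} is $m=1$. Let $\mu_i$ and $\nu_j$ be Lipschitz constants of $\nabla h_i$ and $\nabla\ell_j$, with averages $\mu$ and $\nu$. In this introduction we normalize the initial distances to one. The main bound of \cite{NV} guarantees an expected gap $\varepsilon$ at a fixed saddle point only after order $(\mu+\nu+\|K\|)/\varepsilon$ iterations. Each iteration uses $K$, $K^*$, two Bregman proximal steps and sampled gradients.

In Euclidean spaces more is now known. Kovalev and Borodich \cite{KB} separated the optimal costs of $\nabla h$, $\nabla\ell$ and $K$ by recursive sliding. This was extended to H\"older gradients in \cite{NG} and to non-bilinear couplings in \cite{NDPDG}. These results do not give the $\sqrt n$ saving of variance reduction. The accelerated variance-reduced methods of \cite{Tom,JST,HWZ} do exploit finite sums, but they count different oracles together or lose logarithmic factors.

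In general norms, accelerated variance reduction is available for $K=0$ \cite{AZ,LLZ}, and deterministic sliding for two terms \cite{LO}. The variance-reduced Bregman methods of \cite{HJ,AM,Dia} cover saddle point problems, but their cost is linear in the smoothness constants.

Our aim is one full-splitting method, valid for all norms, with the following properties.
\begin{enumerate}
\item It evaluates $\nabla h_i$ an expected $O\big(\log\log (4n)+\sqrt{\mu_i/(n\varepsilon)}\big)$ times, whatever $K$, $\ell$ and the other summands are. The same holds for each $\nabla\ell_j$.
\item For $m=1$ it applies $K$ and $K^*$ only $O(1+\|K\|/\varepsilon)$ times, whatever $h$ and $\ell$ are. For general $m$ the expected total number of products is $O\big(m+(\sum_l\|K_l\|^{2/3})^{3/2}/\varepsilon\big)$.
\item It takes $O(1+\sqrt{\mu/\varepsilon}+\|K\|/\varepsilon)$ proximal steps on $f$ and $O(1+\sqrt{\nu/\varepsilon}+\|K\|/\varepsilon)$ on $g^*$, whatever $n$, $n'$ and $m$ are.
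\end{enumerate}
The constants are absolute, and $\varepsilon$ bounds the expectation of the \emph{supremum} of the gap. We know of no earlier method that has (i) and (ii) together, even for Euclidean norms and $m=1$. The exponent $2/3$ in (ii) also appears to be new.

Section 2 collects the tools and the assumptions. Section 3 presents the algorithm and proves the bounds for the general case, the linear rate, and the lower bounds.

\medskip
\noindent{\bf Notations.} All norms and dual norms are written $\|\cdot\|$. The class $\Gamma_0(\XX)$ consists of the proper lower semicontinuous convex functions on $\XX$. A star denotes a conjugate or an adjoint, and $\square$ is the infimal convolution. We put $\Lambda_n=\lceil\log_2\log_2(2n)\rceil$. The least of the numbers $1,2,4,\dots$ that is at least $s$ is written $[s]_2$.

\section{Preliminaries}

\subsection{Bregman distance}

\begin{definition}
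A function $\varphi\in\Gamma_0(\XX)$ is \emph{Legendre} if it is essentially smooth and essentially strictly convex; see \cite{BBC}. Its Bregman distance is
\[
D_\varphi(x,y)=\varphi(x)-\varphi(y)-\pair{x-y}{\nabla\varphi(y)},\qquad y\in\inte\dom\varphi .
\]
A \emph{proximal step on $f$} is one evaluation of $(\nabla\varphi+t\,\partial f)^{-1}$ for some $t>0$. For $\alpha\ge0$, we call $f$ \emph{$\alpha$-strongly convex relative to $\varphi$} if $f(x)\ge f(y)+\pair{x-y}{u}+\alpha D_\varphi(x,y)$ whenever $x\in\dom f$, $y\in\inte\dom\varphi$ and $u\in\partial f(y)$.
\end{definition}

We need the three-point inequality with several centers.

\begin{lemma}\label{l:prox}
Let $\varphi$ be Legendre and $1$-strongly convex on $\dom f\subset\dom\varphi$, and suppose that $C=\dom f\cap\inte\dom\varphi$ is nonempty. Let $f$ be $\alpha$-strongly convex relative to $\varphi$. Take $a>0$, $\zeta\in\XX^*$, and finitely many $y_j\in C$ and $\lambda_j>0$. Then $a(\pair{\cdot}{\zeta}+f)+\sum_j\lambda_jD_\varphi(\cdot,y_j)$ has a unique minimizer $p$. It lies in $C$, it is given by one proximal step on $f$, and for all $x\in\dom f$,
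\[
a\big(\pair{p-x}{\zeta}+f(p)-f(x)+\alpha D_\varphi(x,p)\big)
\le\sum_j\lambda_j\big(D_\varphi(x,y_j)-D_\varphi(x,p)-D_\varphi(p,y_j)\big).
\]
\end{lemma}

\begin{proof}
The function is proper, closed and strongly convex, so $p$ exists and is unique. The sum rule applies because $C\neq\varnothing$. It gives $p\in\dom\partial\varphi=\inte\dom\varphi$ and
\[
\sum_j\lambda_j\big(\nabla\varphi(y_j)-\nabla\varphi(p)\big)-a\zeta\in a\,\partial f(p).
\]
This is a proximal step with $t=a/\sum_j\lambda_j$. Now use relative strong convexity and the identity $\pair{x-p}{\nabla\varphi(y)-\nabla\varphi(p)}=D_\varphi(x,p)+D_\varphi(p,y)-D_\varphi(x,y)$.
\end{proof}

Two standard facts hold for every norm; see \cite[Section 3.5]{Zal}. First, if $F\colon\XX\to\RR$ is convex with $M$-Lipschitz gradient, then
\begin{equation}\label{e:smooth}
\frac1{2M}\|\nabla F(x)-\nabla F(y)\|^2\le F(x)-F(y)-\pair{x-y}{\nabla F(y)}\le\frac M2\|x-y\|^2 .
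\end{equation}
Second, if $\Psi$ is proper and $\beta$-strongly convex, then $\Psi^*$ is finite and differentiable, $\nabla\Psi^*$ takes its values in the closure of $\dom\Psi$, and
\begin{equation}\label{e:conj}
\Psi^*(u+\xi)\le\Psi^*(u)+\pair{\nabla\Psi^*(u)}{\xi}+\frac1{2\beta}\|\xi\|^2 .
\end{equation}
If $\Psi$ is also closed, then $\nabla\Psi^*(u)$ is the minimizer of $\Psi-\pair{\cdot}{u}$.

\subsection{Assumptions}

The following conditions are in force throughout.

\begin{assumption}\label{a:main}\leavevmode
\begin{enumerate}
\item[(A0)] $\varphi$ and $\psi$ are Legendre functions on $\XX$ and $\YY^*$. They are $1$-strongly convex on $\dom f\subset\dom\varphi$ and on $\dom g^*\subset\dom\psi$, respectively. The sets $C=\dom f\cap\inte\dom\varphi$ and $C'=\dom g^*\cap\inte\dom\psi$ are nonempty.
\item[(A1)] $\nabla h_i$ is $\mu_i$-Lipschitz and $\nabla\ell_j$ is $\nu_j$-Lipschitz, with $\mu_i,\nu_j>0$. We put $\mu=\frac1n\sum_i\mu_i$ and $\nu=\frac1{n'}\sum_j\nu_j$.
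\item[(A2)] $\|K_l\|\le L_l$ and $\|K\|\le L$, where $L_l>0$ and $0<L\le\sum_lL_l$. We put $L_*=\big(\sum_{l}L_l^{2/3}\big)^{3/2}$.
\item[(A3)] $f$ is $\alpha$-strongly convex relative to $\varphi$, and $g^*$ is $\alpha'$-strongly convex relative to $\psi$, with $\alpha,\alpha'\ge0$.
\end{enumerate}
\end{assumption}

Let $G(x,v)=h(x)+f(x)+\pair{Kx}{v}-g^*(v)-\ell(v)$ and $\mathcal Z=\dom f\times\dom g^*$. For $\bar z=(\bar x,\bar v)$ and $z=(x,v)$ in $\mathcal Z$, put $\GG(\bar z,z)=G(\bar x,v)-G(x,\bar v)$. Given a starting point $(x_0,v_0)\in C\times C'$ and radii $\varrho,\varrho'>0$, define
\[
\mathcal B=\Big\{(x,v)\in\mathcal Z \;\Big|\; D_\varphi(x,x_0)\le\tfrac12\varrho^2,\ D_\psi(v,v_0)\le\tfrac12\varrho'^2\Big\},
\qquad \Gap(\bar z)=\sup_{z\in\mathcal B}\GG(\bar z,z).
\]
We set $\Gap=+\infty$ outside $\mathcal Z$.

\begin{remark}
Condition (A3) is no restriction when $\alpha=\alpha'=0$. Condition (A0) is weaker than its counterpart in \cite{NV}, and it covers the entropy on the simplex. If $\mathcal B$ contains a saddle point $z^\star$ of $G$, then $\Gap(\bar z)\ge\GG(\bar z,z^\star)\ge0$. The middle term is the quantity estimated in \cite{NV}.
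\end{remark}

\section{Main results}

We place the iterations on the time interval $[0,1]$ and give every operator its own partition of this interval. There are no nested subproblems.

\begin{algorithm}\label{alg}
Let $z_0=(x_0,v_0)\in C\times C'$, $\beta,\beta'>0$ and $\kappa\ge1$. A \emph{cold start} has no further input. A \emph{warm start} also receives a point $(w_0,w_0')\in\mathcal Z$.

We describe the primal half. The dual half is obtained by exchanging $x$ and $v$ and replacing $(f,\varphi,h_i,\mu_i,\mu,n,\beta,w_0,K_l^*)$ by $(g^*,\psi,\ell_j,\nu_j,\nu,n',\beta',w_0',-K_l)$. Its other quantities carry a prime. We write $D=D_\varphi$.

\smallskip
\noindent{\bf Parameters.} Both halves use $\gamma=\sqrt{\beta\beta'}$, $\theta_0=1$, $R_0=R=[4L/\gamma]_2$, and
\[
\theta_l=\Big(\frac{L_l}{L_*}\Big)^{2/3},\qquad
R_l=\min\Big\{R,\Big[\frac{8\kappa L_l}{\gamma\sqrt{\theta_l}}\Big]_2\Big\}\qquad(1\le l\le m).
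\]
Thus $\sum_{l\ge1}\theta_l=1$, and each $R_l$ divides $R$. The primal half also uses
\[
N=\big\lceil\sqrt{8\mu/\beta}\,\big\rceil,\qquad N_i=4\sqrt{\kappa\mu_i/(n\beta)}.
\]
For a cold start set $w_0=x_0$ and $\omega_i=1/(nN_i^2)$. For a warm start set $\omega_i=1$.

\smallskip
\noindent{\bf Steps and windows.} Let $0=t_0<\dots<t_T=1$ enumerate $\{(j/N)^2\}_{j=0}^N\cup\{r/R\}_{r=0}^R$. Step $k$ has weight $a_k=t_k-t_{k-1}$. For $0\le l\le m$ and $1\le q\le R_l$, define the window $W_{l,q}=\{k\mid q-1<R_lt_k\le q\}$ and
\[
\hat x_{l,q}=R_l\sum_{k\in W_{l,q}}a_kx_k,\qquad D_{l,q}(x)=R_l\sum_{k\in W_{l,q}}a_kD(x,x_k).
\]
For $q\le0$ put $\hat x_{l,q}=x_0$ and $D_{l,q}=D(\cdot,x_0)$. The window $W_{0,r}$ is called \emph{round} $r$. It is contained in $W_{l,q(l,r)}$, where $q(l,r)=\lceil rR_l/R\rceil$. Put
\[
\hat x_r=\hat x_{0,r},\qquad \tilde x_r=2\hat x_{r-1}-\hat x_{r-2},\qquad \check x_{l,r}=\hat x_{l,q(l,r)-1}.
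\]

\noindent{\bf Epochs.} For each $i$, cut $\{1,\dots,T\}$ into consecutive \emph{epochs} $\{\sigma+1,\dots,\sigma_+\}$, beginning with $\sigma=0$. Here $\sigma_+$ is the largest index in $\{\sigma+1,\dots,T\}$ such that
\begin{equation}\label{e:epoch}
t_{\sigma_+}-t_\sigma\le\sqrt{\omega_i+t_\sigma}\,/N_i,
\end{equation}
and $\sigma_+=\sigma+1$ if there is no such index. For $k$ in this epoch put
\begin{gather*}
A=\omega_i+t_\sigma,\qquad \tau=t_{\sigma_+}-t_\sigma,\qquad
P_k=\frac A2+\Big(1+\frac A{2\tau}\Big)(t_k-t_\sigma),\qquad \pi_{k,i}=\frac{a_k}\tau,\\
w_{k,i}=w=\frac1A\Big(\omega_iw_0+\sum_{j=1}^{\sigma}a_jx_j\Big),\qquad
p_{k,i}=w+\frac1{P_k}\Big(\sum_{\sigma<j<k}a_j(x_j-w)+a_k(x_{k-1}-w)\Big).
\end{gather*}
We call $w$ the \emph{anchor} of the epoch. For $1\le l\le m$ put $\pi_{k,n+l}=a_kR_l$ if $R_l<R$, and $\pi_{k,n+l}=1$ if $R_l=R$.

\smallskip
\noindent{\bf Iterate.} For $r=1,\dots,R$, perform the primal steps and then the dual steps of round $r$. In the primal step $k$, draw independent coins $\chi_{k,s}\in\{0,1\}$ with means $\pi_{k,s}$, $1\le s\le n+m$, and set
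\begin{align}
\zeta_k&=\frac1n\sum_{i=1}^n\Big(\nabla h_i(w_{k,i})+\frac{\chi_{k,i}}{\pi_{k,i}}\big(\nabla h_i(p_{k,i})-\nabla h_i(w_{k,i})\big)\Big)\notag\\
&\quad+\sum_{l=1}^m\Big(K_l^*\check v_{l,r}+\frac{\chi_{k,n+l}}{\pi_{k,n+l}}K_l^*(\tilde v_r-\check v_{l,r})\Big),\notag\\
x_k&=\argmin_x\Big\{a_k\Big(\pair{x}{\zeta_k}+f(x)+\beta D(x,x_0)+\beta\sum_{l=0}^m\theta_lR_lD_{l,q(l,r)-1}(x)\Big)\notag\\
&\hspace{8cm}+\beta D(x,x_{k-1})\Big\}.\label{e:step}
\end{align}
The vector $\nabla h_i(w_{k,i})$ is computed once per epoch and $K_l^*\check v_{l,r}$ once per window. A term whose coin is zero is not computed. If $R_l=R$, the $l$th term equals $K_l^*\tilde v_r$ and is computed in this form, once per round.

\smallskip
\noindent{\bf Output.} Let $\bar x=\sum_ka_kx_k$. Put $x^{\out}=\bar x$ after a cold start and $x^{\out}=(w_0+\bar x)/2$ after a warm start. Return $z^{\out}=(x^{\out},v^{\out})$.
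\end{algorithm}

By Lemma \ref{l:prox}, the update \eqref{e:step} is a single proximal step on $f$, and $x_k\in C$.

\begin{remark}\leavevmode
\begin{enumerate}
\item Several ingredients are borrowed. The estimator is of SVRG type \cite{XZ}. Paying for its variance by pulling the query point towards an anchor is the idea of Katyusha \cite{AZ} and Varag \cite{LLZ}. One anchor per summand appears in \cite{SSNM}, and the $\log\log n$ start-up is due to \cite{SJM}. The reflection $\tilde x_r$ comes from \cite{Mal} and is used in \cite{NV}. Averaging Bregman distances over the previous window follows \cite{AM}.
\item The new point is how these pieces are joined. Every anchor is a running average of the same sequence $(x_k)$, so summands with unrelated epochs all give estimates at the same output. The reflection acts on round averages, so the two halves do not interact within a round.
\item The method stores $O(n+n'+m)$ vectors, which is more than the method of \cite{NV} needs.
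\end{enumerate}
\end{remark}

We prepare the convergence theorems with four lemmas. The first three are stated for the primal half and hold for the dual half by symmetry.

\begin{lemma}\label{l:count}
The following hold.
\begin{enumerate}
\item $T\le N+R$, and $a_k^2\le\beta t_k/(2\mu)$ for all $k$.
\item The expected number of products with $K_l^*$ is at most $2R_l$.
\item The expected number of evaluations of $\nabla h_i$ is at most $4\Lambda_n+12N_i+4$ for a cold start and at most $12N_i+4$ for a warm start.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim is clear. Since $\sqrt{t_k}-\sqrt{t_{k-1}}\le1/N$, we have $a_k\le2\sqrt{t_k}/N$.

(ii) If $R_l=R$ there are $R$ products. Otherwise there are $R_l$ windows, and $\sum_k\pi_{k,n+l}=R_l$.

(iii) The numbers $\pi_{k,i}$ sum to one over an epoch, so an epoch costs two evaluations on average. If epoch number $2j+1$ exists, let $s_j=N_i^2A$ for this epoch. Two consecutive epochs together violate \eqref{e:epoch}, and $t_\sigma<1$. Hence
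\begin{equation}\label{e:rec}
s_{j+1}\ge s_j+\sqrt{s_j},\qquad s_j<s_0+N_i^2 .
\end{equation}
For a cold start $s_0=1/n$, so $s_j\ge n^{-2^{-j}}$, which is at least $1/2$ for $j\ge\Lambda_n$. Once $s_j\ge1/2$, we have $\sqrt{s_{j+1}}\ge\sqrt{s_j}+1/3$. Since always $\sqrt{s_j}<\sqrt{s_0}+N_i$, there are at most $2(\Lambda_n+\lceil3N_i\rceil)$ epochs. For a warm start, either $N_i\le1$ and there is one epoch, or $s_0>1$ and the term $\Lambda_n$ is not needed.
\end{proof}

For a step $k$ of round $r$, we split off the noise by writing
\begin{equation}\label{e:split}
a_k\zeta_k=\frac{a_k}n\sum_{i}\nabla h_i(p_{k,i})+a_kK^*\tilde v_r+\xi_k,\qquad \xi_k=\sum_{s=1}^{n+m}\xi_{k,s},
\end{equation}
where
\[
\xi_{k,i}=\frac{a_k}{n}\Big(\frac{\chi_{k,i}}{\pi_{k,i}}-1\Big)\big(\nabla h_i(p_{k,i})-\nabla h_i(w_{k,i})\big),\quad
\xi_{k,n+l}=a_k\Big(\frac{\chi_{k,n+l}}{\pi_{k,n+l}}-1\Big)K_l^*(\tilde v_r-\check v_{l,r}).
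\]
Order all primal and dual coins as they are drawn, and by increasing $s$ within a step. There are finitely many, so all expectations below exist. Given the earlier coins, $\xi_{k,s}$ has mean zero. Let $V_{k,s}$ be the conditional mean of $\|\xi_{k,s}\|^2$ given the earlier coins.

\begin{lemma}\label{l:sum}
Let $H=h(\bar x)$ for a cold start and $H=2h(x^{\out})-h(w_0)$ for a warm start. For every outcome of the coins and every $x\in\XX$,
\begin{align*}
H-h(x)&\le\sum_k\frac{a_k}n\sum_{i}\pair{x_k-x}{\nabla h_i(p_{k,i})}\\
&\quad+\frac\beta2\Big(\sum_k\|x_k-x_{k-1}\|^2+\|\bar x-x_0\|^2\Big)-\frac{4\kappa}\beta\sum_k\sum_{i=1}^nV_{k,i}.
\end{align*}
\end{lemma}

\begin{proof}
Fix $i$ and one of its epochs. Put $P_\sigma=A/2$, $b_k=A\pi_{k,i}/2$ and
\[
y_k=w+\frac1{P_k}\sum_{\sigma<j\le k}a_j(x_j-w)\qquad(\sigma\le k\le\sigma_+).
\]
For $k$ in the epoch we have $P_k\ge t_k/2$ and
\[
P_k=P_{k-1}+b_k+a_k,\qquad P_ky_k=P_{k-1}y_{k-1}+b_kw+a_kx_k,\qquad y_k-p_{k,i}=\frac{a_k}{P_k}(x_k-x_{k-1}).
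\]
Let $F$ be the affine minorant of $h_i$ that is exact at $p_{k,i}$, and let $\Delta=\nabla h_i(p_{k,i})-\nabla h_i(w)$. Both inequalities in \eqref{e:smooth} and Lemma \ref{l:count}(i) give
\begin{align}
P_kh_i(y_k)&\le P_{k-1}F(y_{k-1})+b_kF(w)+a_kF(x_k)+\frac{\mu_ia_k^2}{2P_k}\|x_k-x_{k-1}\|^2\notag\\
&\le P_{k-1}h_i(y_{k-1})+b_kh_i(w)-\frac{b_k}{2\mu_i}\|\Delta\|^2\notag\\
&\quad+a_k\big(h_i(x)+\pair{x_k-x}{\nabla h_i(p_{k,i})}\big)+\frac{\beta\mu_i}{2\mu}\|x_k-x_{k-1}\|^2.\label{e:one}
\end{align}
If the epoch has one step, then $V_{k,i}=0$. Otherwise $\tau^2\le A/N_i^2$ and $V_{k,i}\le(\tau/n)^2\pi_{k,i}\|\Delta\|^2$. In both cases
\[
\frac{4\kappa n}\beta V_{k,i}\le\frac{4\kappa A\pi_{k,i}}{\beta nN_i^2}\|\Delta\|^2=\frac{b_k}{2\mu_i}\|\Delta\|^2 .
\]
Moreover $y_\sigma=w$, $P_\sigma+\sum_kb_k=A$ and $P_{\sigma_+}=A+\tau$, and $y_{\sigma_+}$ is the next anchor. Hence \eqref{e:one} telescopes, first within each epoch and then over the epochs. With $y=(\omega_iw_0+\bar x)/(1+\omega_i)$ we obtain
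\begin{multline}\label{e:tele}
(1+\omega_i)h_i(y)-\omega_ih_i(w_0)-h_i(x)\\
\le\sum_k\Big(a_k\pair{x_k-x}{\nabla h_i(p_{k,i})}+\frac{\beta\mu_i}{2\mu}\|x_k-x_{k-1}\|^2-\frac{4\kappa n}\beta V_{k,i}\Big).
\end{multline}
For a warm start, $\omega_i=1$ and $y=x^{\out}$. For a cold start, the upper bound in \eqref{e:smooth} at the base point $y$ gives
\[
h_i(\bar x)+\omega_ih_i(x_0)-(1+\omega_i)h_i(y)\le\frac{\mu_i\omega_i}{2(1+\omega_i)}\|\bar x-x_0\|^2\le\frac\beta2\|\bar x-x_0\|^2,
\]
because $\mu_i\omega_i=\beta/(16\kappa)$. In both cases the claim follows by averaging \eqref{e:tele} over $i$.
\end{proof}

Many operators may be sampled in one step, and in a general norm the variances of independent vectors do not add. The next lemma therefore never estimates $\|\xi_k\|$. It applies \eqref{e:conj} to one noise term at a time, a familiar device in learning theory; compare \cite{CSSS}. The function $\Psi_0$ plays the role of the auxiliary sequence in \cite{NJLS}.

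\begin{lemma}\label{l:noise}
There is a random variable $Z$ with $\E Z\le0$ such that, for every outcome and every $x\in\dom f$,
\[
\sum_k\pair{x-x_k}{\xi_k}\le\beta D(x,x_0)+Z+\frac{4\kappa}\beta\sum_{k,s}V_{k,s}.
\]
If $\mathcal B=\mathcal Z$ and $\beta\varrho^2=\beta'\varrho'^2$, then also $\PP(Z>24\beta\varrho^2)\le e^{-\kappa}$.
\end{lemma}

\begin{proof}
Let $\Psi_k$ be the objective in \eqref{e:step} minus $\pair{\cdot}{\xi_k}$. It is closed and $\beta$-strongly convex, with domain $\dom f$. By \eqref{e:split} it is determined before step $k$. Since $x_k=\nabla\Psi_k^*(-\xi_k)$, convexity of $\Psi_k^*$, used twice, gives
\[
-\pair{x_k}{\xi_k}\le\Psi_k^*(-2\xi_k)-\Psi_k^*(-\xi_k)\le\Psi_k^*(-2\xi_k)-\Psi_k^*(0)+\pair{\nabla\Psi_k^*(0)}{\xi_k}.
\]
Let $\Psi_0=\beta D(\cdot,x_0)$ on $\dom f$ and $\Psi_0=+\infty$ elsewhere. Then $\Psi_0^*(0)=0$ and
\[
\sum_k\pair{x}{\xi_k}\le\beta D(x,x_0)+\Psi_0^*\Big(\sum_k\xi_k\Big).
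\]
Expand $\Psi_k^*(-2\xi_k)$ and $\Psi_0^*(\sum_k\xi_k)$ by \eqref{e:conj}, adding one $\xi_{k,s}$ at a time. This yields
\[
\sum_k\pair{x-x_k}{\xi_k}\le\beta D(x,x_0)+\sum_{k,s}Y_{k,s},\qquad
Y_{k,s}=\pair{e_{k,s}}{\xi_{k,s}}+\frac5{2\beta}\|\xi_{k,s}\|^2,
\]
where, with $\xi_{k,<s}=\sum_{s'<s}\xi_{k,s'}$,
\[
e_{k,s}=\nabla\Psi_0^*\Big(\sum_{j<k}\xi_j+\xi_{k,<s}\Big)+\nabla\Psi_k^*(0)-2\nabla\Psi_k^*(-2\xi_{k,<s}).
\]
The vector $e_{k,s}$ depends only on earlier coins, so $Y_{k,s}$ has conditional mean $5V_{k,s}/(2\beta)$. The first claim holds with $Z=\sum_{k,s}(Y_{k,s}-4\kappa V_{k,s}/\beta)$.

Under the additional hypotheses, $\dom f$ lies within distance $\varrho$ of $x_0$, $\dom g^*$ lies within distance $\varrho'$ of $v_0$, and $\gamma\varrho'=\beta\varrho$. Hence $\|e_{k,s}\|\le4\varrho$, $\|p_{k,i}-w_{k,i}\|\le4\tau\varrho/A$ and $\|\tilde v_r-\check v_{l,r}\|\le4\varrho'$. The noise vanishes in one-step epochs and when $R_l=R$. In the remaining cases
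\[
\|\xi_{k,i}\|\le\frac{4\mu_i\tau^2\varrho}{nA}\le\frac{\beta\varrho}{4\kappa},\qquad
\|\xi_{k,n+l}\|\le\frac{4L_l\varrho'}{R_l}\le\frac{\beta\varrho}{2\kappa}.
\]
It follows that $|Y_{k,s}|\le6\varrho\|\xi_{k,s}\|$. Put $\eta=\kappa/(24\beta\varrho^2)$, so that $|\eta Y_{k,s}|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $e^{\eta Y_{k,s}}$ is at most
\[
\exp\Big(\eta V_{k,s}\Big(\frac5{2\beta}+36\eta\varrho^2\Big)\Big)\le\exp\Big(\frac{4\kappa\eta}\beta V_{k,s}\Big).
\]
Therefore $\E e^{\eta Z}\le1$, and Markov's inequality gives the second claim.
\end{proof}

\begin{lemma}\label{l:master}
Put $\GG_0(z)=\GG(z^{\out},z)$ for a cold start and $\GG_0(z)=2\GG(z^{\out},z)-\GG((w_0,w_0'),z)$ for a warm start. For every outcome and every $z=(x,v)\in\mathcal Z$,
\begin{multline}\label{e:master}
\GG_0(z)+\alpha\sum_ka_kD_\varphi(x,x_k)+\alpha'\sum_ka_k'D_\psi(v,v_k)\\
\le5\beta D_\varphi(x,x_0)+5\beta'D_\psi(v,v_0)+Z+Z'.
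\end{multline}
\end{lemma}

\begin{proof}
Apply Lemma \ref{l:prox} to \eqref{e:step} and sum over $k$. We estimate the right-hand side by strong convexity and Jensen's inequality. The centers $x_{k-1}$ contribute at most $\beta D(x,x_0)-\frac\beta2\sum_k\|x_k-x_{k-1}\|^2$. The center $x_0$ contributes at most $\beta D(x,x_0)-\frac\beta2\|\bar x-x_0\|^2$. Since $R_l\sum_{k\in W_{l,q}}a_k=1$, the term with index $l$ contributes
\begin{multline*}
\beta\theta_l\sum_{q=1}^{R_l}\big(D_{l,q-1}(x)-D_{l,q}(x)\big)-\beta\theta_lR_l\sum_{r}\sum_{k\in W_{0,r}}a_kD_{l,q(l,r)-1}(x_k)\\
\le\beta\theta_l\Big(D(x,x_0)-\frac12\|x-\hat x_{l,R_l}\|^2-\frac{R_l}{2R}\sum_r\|\hat x_r-\check x_{l,r}\|^2\Big).
\end{multline*}
Recall that $\sum_{l=0}^m\theta_l=2$. Inserting \eqref{e:split} and adding Lemmas \ref{l:sum} and \ref{l:noise}, we find
\begin{multline}\label{e:primal}
H-h(x)+f(\bar x)-f(x)+\alpha\sum_ka_kD(x,x_k)+\frac1R\sum_r\pair{\hat x_r-x}{K^*\tilde v_r}\\
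\le5\beta D(x,x_0)+Z+\frac{4\kappa}\beta\sum_k\sum_{l=1}^mV_{k,n+l}\\
-\frac\beta2\|x-\hat x_R\|^2-\beta\sum_{l=0}^m\frac{\theta_lR_l}{2R}\sum_r\|\hat x_r-\check x_{l,r}\|^2 .
\end{multline}
For a warm start we further use $f(\bar x)\ge2f(x^{\out})-f(w_0)$.

On $\XX\times\YY^*$ define
\[
\tn{(x,v)}^2=\beta\|x\|^2+\beta'\|v\|^2,\qquad B\big((x,v),(y,u)\big)=\pair{Ky}{v}-\pair{Kx}{u}.
\]
The form $B$ is skew, and $|B(z,z')|\le(L/\gamma)\tn{z}\,\tn{z'}\le(R/4)\tn{z}\,\tn{z'}$. Write $\hat z_r=(\hat x_r,\hat v_r)$, and similarly $\tilde z_r$ and $\check z_{l,r}$. Let $d_r=\hat z_r-\hat z_{r-1}$. Then $d_0=0$, $\hat z_r-\check z_{0,r}=d_r$ and $\hat z_r-\tilde z_r=d_r-d_{r-1}$. For both kinds of start, the bilinear part of $\GG_0(z)$ is
\[
\pair{K\bar x}{v}-\pair{Kx}{\bar v}=\frac1R\sum_rB(\hat z_r,\hat z_r-z).
\]
The bilinear terms of \eqref{e:primal} and of its dual counterpart add up to $\frac1R\sum_rB(\tilde z_r,\hat z_r-z)$. Hence the left side of \eqref{e:master} exceeds the right side by at most
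\begin{equation}\label{e:excess}
S_1+S_2-\frac12\tn{z-\hat z_R}^2-\frac12\sum_r\tn{d_r}^2-\sum_{l=1}^m\frac{\theta_lR_l}{2R}\sum_r\tn{\hat z_r-\check z_{l,r}}^2,
\end{equation}
where
\[
S_1=\frac1R\sum_rB(d_r-d_{r-1},\hat z_r-z),\qquad
S_2=\frac{4\kappa}\beta\sum_{k,l}V_{k,n+l}+\frac{4\kappa}{\beta'}\sum_{k,l}V'_{k,n'+l}.
\]
Summation by parts gives
\[
S_1=\frac1R\Big(B(d_R,\hat z_R-z)-\sum_rB(d_{r-1},d_r)\Big)\le\frac18\tn{z-\hat z_R}^2+\frac14\sum_r\tn{d_r}^2 .
\]
Only indices $l$ with $R_l<R$ contribute to $S_2$. For these we have $R_l\le R/2$, $L_l^2/\gamma^2\le\theta_lR_l^2/(64\kappa^2)$, and $V_{k,n+l}\le a_kL_l^2\|\tilde v_r-\check v_{l,r}\|^2/R_l$ in round $r$. Consequently
\begin{align*}
S_2&\le\sum_{l:\,R_l<R}\frac{4\kappa L_l^2}{\gamma^2RR_l}\sum_r\tn{\tilde z_r-\check z_{l,r}}^2\\
&\le\sum_{l:\,R_l<R}\frac{\theta_lR_l}{16R}\sum_r\Big(2\tn{\hat z_r-\check z_{l,r}}^2+4\tn{d_r}^2+4\tn{d_{r-1}}^2\Big)\\
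&\le\sum_{l=1}^m\frac{\theta_lR_l}{8R}\sum_r\tn{\hat z_r-\check z_{l,r}}^2+\frac14\sum_r\tn{d_r}^2 .
\end{align*}
Thus \eqref{e:excess} is nonpositive.
\end{proof}

We can now state the main result. It needs no strong convexity of $f$ or $g^*$. For the bound in expectation one takes $\kappa=1$, and the domains may be unbounded.

\begin{theorem}\label{t:main}
Suppose that Assumption \ref{a:main} holds. Let $\varepsilon,\varrho,\varrho'>0$ and $\kappa\ge1$. Run Algorithm \ref{alg} from a cold start with $\beta=\varepsilon/(5\varrho^2)$ and $\beta'=\varepsilon/(5\varrho'^2)$. Then
\[
\E\Big[\sup_{(x,v)\in\mathcal B}\big(G(x^{\out},v)-G(x,v^{\out})\big)\Big]\le\varepsilon .
\]
If $\mathcal B=\mathcal Z$, then also $\Gap(z^{\out})\le11\varepsilon$ with probability at least $1-2e^{-\kappa}$. Up to absolute constant factors, the expected numbers of calls are at most the following.
\[
\renewcommand{\arraystretch}{1.5}
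\begin{array}{l|l}
\nabla h_i & 1+\Lambda_n+\varrho\sqrt{\kappa\mu_i/(n\varepsilon)}\\
\nabla\ell_j & 1+\Lambda_{n'}+\varrho'\sqrt{\kappa\nu_j/(n'\varepsilon)}\\
K_l\text{ and }K_l^* & 1+\min\big\{L,\ \kappa L_l^{2/3}L_*^{1/3}\big\}\,\varrho\varrho'/\varepsilon\\
\text{proximal steps on }f & 1+\varrho\sqrt{\mu/\varepsilon}+L\varrho\varrho'/\varepsilon\\
\text{proximal steps on }g^* & 1+\varrho'\sqrt{\nu/\varepsilon}+L\varrho\varrho'/\varepsilon
\end{array}
\]
In particular, the expected total number of operator products is $O(m+\kappa L_*\varrho\varrho'/\varepsilon)$.
\end{theorem}

\begin{proof}
The variables $Z$ and $Z'$ do not depend on $z$. Taking the supremum over $\mathcal B$ in \eqref{e:master} gives $\Gap(z^{\out})\le\varepsilon+Z+Z'$. Both gap estimates follow from Lemma \ref{l:noise}, since $\beta\varrho^2=\beta'\varrho'^2=\varepsilon/5$. The counts follow from Lemma \ref{l:count}, together with $\gamma=\varepsilon/(5\varrho\varrho')$, $[s]_2\le1+2s$ and $L_l/\sqrt{\theta_l}=L_l^{2/3}L_*^{1/3}$. These last numbers sum to $L_*$.
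\end{proof}

\begin{remark}
We compare Theorem \ref{t:main} with earlier bounds, taking $\kappa=\varrho=\varrho'=1$ and $L=\|K\|$.
\begin{enumerate}
\item In \cite[Theorem 3.6]{NV} the step size is $O(1/(\mu+\nu+L))$, and every kind of oracle is called order $(\mu+\nu+L)/\varepsilon$ times. Here the cost of $K$ does not involve $\mu$ or $\nu$. The total cost of $h$ is $O\big(n+n\Lambda_n+\sum_i\sqrt{\mu_i/(n\varepsilon)}\big)$, where the last sum is at most $\sqrt{n\mu/\varepsilon}$. For equal $\mu_i$ this is the bound of \cite{SJM} for minimizing $h+f$ alone.
\item Applied to the three terms $h,\ell,K$, the Euclidean methods of \cite{KB,NG} evaluate each $\nabla h_i$ order $\sqrt{\mu/\varepsilon}$ times. For equal $\mu_i$ this is $\sqrt n$ times our leading term. Applied to the individual summands, their bounds grow exponentially with the number of summands; see \cite[Corollary 1]{KB}.
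\item Under (A2), importance sampling in \cite{AM} gives $O(m+\sqrt m\sum_lL_l/\varepsilon)$ products when $h=\ell=0$. The method of \cite{Dia} replaces $\sqrt m\sum_lL_l$ by $(\sum_l\sqrt{L_l})^2$. The constant $L_*$ never exceeds either of them. For $L_l=l^{-3/2}$ both are at least $\sqrt m$, whereas $L_*\le(1+\ln m)^{3/2}$. This comparison concerns the class defined by (A2). For specially structured $K_l$ the constants in those papers can be smaller.
\item The term $\Lambda_n$ can be dropped at low accuracy. If $N_i^2\le n^{-c}$ for a fixed $c\in(0,1]$, then \eqref{e:rec} bounds the number of epochs in terms of $c$ alone.
\end{enumerate}
\end{remark}

We turn to the relatively strongly convex case. Warm starts ensure that $\Lambda_n$ is paid only once.

\begin{theorem}\label{t:linear}
Suppose that Assumption \ref{a:main} holds with $\alpha,\alpha'>0$, and let $z^\star=(x^\star,v^\star)\in\mathcal Z$ be a saddle point of $G$. Put $\mathcal D(x,v)=\alpha D_\varphi(x^\star,x)+\alpha'D_\psi(v^\star,v)$. Run Algorithm \ref{alg} $S\ge1$ times with $\beta=\alpha/10$, $\beta'=\alpha'/10$ and $\kappa=1$, as follows.

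The first run is a cold start from $z^0\in C\times C'$. After run $s$, let $u^s$ be its output, and let $z^s=(x_k,v_{k'})$, where $k$ and $k'$ are drawn with probabilities $a_k$ and $a'_{k'}$. Run $s+1$ is a warm start with $z_0=z^s$ and $(w_0,w_0')=u^s$. Then
\[
\E\big[2\GG(u^S,z^\star)+\mathcal D(z^S)\big]\le2^{1-S}\,\mathcal D(z^0).
\]
Up to absolute constant factors, the expected numbers of calls are at most
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|l}
\nabla h_i & \Lambda_n+S\big(1+\sqrt{\mu_i/(n\alpha)}\big)\\
K_l\text{ and }K_l^* & S\big(1+\min\{L,\ L_l^{2/3}L_*^{1/3}\}/\sqrt{\alpha\alpha'}\big)\\
\text{proximal steps on }f & S\big(1+\sqrt{\mu/\alpha}+L/\sqrt{\alpha\alpha'}\big)
\end{array}
\]
and symmetrically for $\nabla\ell_j$ and $g^*$.
\end{theorem}

\begin{proof}
Take $z=z^\star$ in \eqref{e:master}. The first run gives $\E[\GG(u^1,z^\star)+\mathcal D(z^1)]\le\mathcal D(z^0)/2$, which implies the claim for $S=1$. Conditionally on everything before run $s+1$, that run gives
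\[
\E\big[2\GG(u^{s+1},z^\star)+\mathcal D(z^{s+1})\big]\le\tfrac12\big(2\GG(u^s,z^\star)+\mathcal D(z^s)\big).
\]
The estimate follows by induction, and the counts follow from Lemma \ref{l:count}.
\end{proof}

\begin{remark}
For $\alpha=\alpha'$, the bound of \cite[Theorem 3.8]{NV} needs at least order $(\mu+\nu)/\alpha+\|K\|^2/\alpha^2$ iterations to halve the error. Theorem \ref{t:linear} replaces both terms by their square roots and separates the oracles. The dependence on $\sum_i\sqrt{\mu_i}$ was obtained for Euclidean norms by Jin, Sidford and Tian \cite{JST}. Their bound for minimax finite sums counts all oracles together, has additional logarithmic factors, and contains $\sqrt m\sum_lL_l$ in place of $L_*$.
\end{remark}

Finally we examine the sharpness of Theorem \ref{t:main}. Fix $n,n',m$, the constants in (A1) and (A2), and the radii. Consider all instances of Problem \ref{prob} on Euclidean coordinate spaces of any dimension, with $\varphi=\psi=\frac12\|\cdot\|^2$ and $z_0=0$, that have a saddle point in $\mathcal B$. Following \cite{CDHS}, call a possibly randomized method \emph{zero-respecting} if every vector that it submits to an oracle or returns is supported on coordinates in which some earlier answer was nonzero. Algorithm \ref{alg} and the algorithm of \cite{NV} are of this kind.

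\begin{theorem}\label{t:lower}
Suppose that a zero-respecting method achieves $\E\Gap\le\varepsilon$ on all these instances. For each oracle, let $Q(\cdot)$ be a positive integer that bounds its expected number of calls on every instance. Write $Q(f)$ for the proximal steps on $f$, and $Q_l=Q(K_l)$. Then:
\begin{enumerate}
\item $Q(\nabla h_i)\ge\frac18\varrho\sqrt{\mu_i/(n\varepsilon)}$.
\item $Q(f)\ge\max\big\{\frac1{12}\varrho\sqrt{\mu/\varepsilon},\ \frac1{16}L\varrho\varrho'/\varepsilon\big\}$.
\item $Q_l\ge\frac1{24}\min\big\{L,\ (\sum_{j:\,Q_j\le Q_l}L_j^2)^{1/2}\big\}\,\varrho\varrho'/\varepsilon$. In particular, $Q_1\ge L\varrho\varrho'/(24\varepsilon)$ if $m=1$.
\item If $L^2\ge\sum_lL_l^2$, then $\sum_lQ_l\ge L_*\varrho\varrho'/\big(48\,\varepsilon\sqrt{\log_2(2m)}\big)$.
\end{enumerate}
The symmetric bounds hold for $\nabla\ell_j$, $g^*$ and $K_l^*$.
\end{theorem}

\begin{proof}
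In each instance below, those of $h_i,\ell_j,f,g^*,K_l$ that are not specified are zero. There is a saddle point $(x^\star,0)$ with $\|x^\star\|=\varrho$ and $G(x^\star,\cdot)=0$. Hence the output $(\bar x,\bar v)$ satisfies
\[
\Gap(\bar x,\bar v)\ge\sup_{\|v\|\le\varrho'}G(\bar x,v)\ge0 .
\]
Given an integer $d$, we put $c=\varrho/\sqrt d$.

For (i) and (ii) we use the classical chain on $\RR^d$; compare \cite{Nes,OX,WS}. Subscripts now denote coordinates. Let $\delta_1(x)=x_1-c$, $\delta_j(x)=x_j-x_{j-1}$ for $2\le j\le d$, and $x^\star=(c,\dots,c)$. If $x_d=0$, then $\sum_j\delta_j(x)=-c$, and so
\begin{equation}\label{e:chain}
\sum_j\delta_j(x)^2\ge\varrho^2/d^2 .
\end{equation}

(i) Take $d=2Q(\nabla h_i)$ and $h_i=\frac{\mu_i}8\sum_j\delta_j^2$. After $s$ calls to $\nabla h_i$, only the first $s$ coordinates can be nonzero. By Markov's inequality there are fewer than $d$ calls with probability at least $1/2$. Thus \eqref{e:chain} gives $\varepsilon\ge\mu_i\varrho^2/(16nd^2)$.

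(ii) Take $d=4Q(f)$, and let $f$ be the indicator of $\{x\mid\delta_j(x)=0\text{ for even }j\}$. In a first instance let $h_i=\frac{\mu_i}4\sum_{j\text{ odd}}\delta_j^2$ for all $i$. In a second instance define $K$ and a linear $g^*$ by
\[
\pair{Kx}{v}-g^*(v)=\frac L2\sum_{j\text{ odd}}v_j\delta_j(x),
\]
and put $K_l=L_lK/\sum_jL_j$. In both instances, after $s$ proximal steps on $f$ only the first $2s+1$ coordinates can be nonzero. With probability at least $1/2$ there are fewer than $2Q(f)$ such steps, and then $\bar x_d=0$. Since $\bar x\in\dom f$ almost surely, \eqref{e:chain} gives $\varepsilon\ge\mu\varrho^2/(8d^2)$ in the first instance and $\varepsilon\ge L\varrho\varrho'/(4d)$ in the second.

(iii) Put $t=Q_l$, $I=\{j\mid Q_j\le t\}$, $d=6t$, and
\[
q_j=\frac{L_j^2}{\sum_{i\in I}L_i^2}\quad(j\in I),\qquad
\lambda=\frac12\min\Big\{L,\Big(\sum_{j\in I}L_j^2\Big)^{1/2}\Big\}.
\]
Index the coordinates of both spaces by the words $w$ of length less than $d$ over the alphabet $I$. Let $q(w)$ be the product of the $q_j$ over the letters of $w$. Define $U_je_w=e_{wj}$ if the word $wj$ has length less than $d$, and $U_je_w=0$ otherwise. The $U_j$ have orthogonal ranges, so $U=\sum_{j\in I}\sqrt{q_j}\,U_j$ satisfies $\|U\|\le1$ and $U^d=0$. Set
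\[
K_j=\lambda\big(q_j\mathrm{Id}-\sqrt{q_j}\,U_j\big)\quad(j\in I),\qquad
g^*(v)=\lambda c\,v_{\varnothing},\qquad x^\star_w=c\sqrt{q(w)},
\]
where $\varnothing$ is the empty word. Then $\|K_j\|\le L_j$ and $K=\lambda(\mathrm{Id}-U)$, so $\|K\|\le L$ and $\|K^{-1}\|\le d/\lambda$. Also $Kx^\star=\lambda c\,e_\varnothing$, so $G(x,v)=\pair{K(x-x^\star)}{v}$.

Let $\mathsf s$ be the string of the indices $j\in I$ of the successive calls to the $K_j$. A call to $K_j$ can only append the letter $j$ to words already reached. A call to $K_j^*$ can only delete a last letter, and a proximal step can only add the empty word. Hence $\bar x$ is supported on subsequences of $\mathsf s$. Let $Y\le d$ be the sum of $q(w)$ over the distinct subsequences of length less than $d$. Then
\begin{equation}\label{e:tree}
\Gap(\bar x,\bar v)\ge\frac{\lambda\varrho'}d\|\bar x-x^\star\|\ge\frac{\lambda\varrho\varrho'}d\sqrt{1-Y/d}\ge\frac{\lambda\varrho\varrho'}d\Big(1-\frac Yd\Big).
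\end{equation}

For a finite string, let $M$ be the sum of the $q_j$ over its letters, counted with multiplicity. Let $Y_+$ be the sum of $q(w)$ over its distinct nonempty subsequences. We claim that $Y_+\le2M$, and argue by induction on the length. The empty string is trivial. For each letter $j$ that occurs, let $M_j$ be the part of $M$ accumulated up to and including its first occurrence. Let $\bar q\le\min\{1,M\}$ be the sum of the $q_j$ over the distinct letters that occur. Ordering these letters by first occurrence shows that $\sum_jq_jM_j\ge\bar q^2/2$. Splitting the subsequences according to their first letter gives
\[
Y_+\le\sum_jq_j\big(1+2(M-M_j)\big)\le2M\bar q+\bar q(1-\bar q)\le2M,
\]
as claimed. Applied to $\mathsf s$, this yields $\E Y\le1+2\sum_{j\in I}q_jQ_j\le3t=d/2$. Now \eqref{e:tree} gives $\varepsilon\ge\lambda\varrho\varrho'/(12t)$.

(iv) Relabel so that $Q_1\ge\dots\ge Q_m$, and put $\eta=24\varepsilon/(\varrho\varrho')$. By (iii), $\sum_{j\ge l}L_j^2\le\eta^2Q_l^2$. H\"older's inequality gives
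\[
\sum_{2^s\le j<2^{s+1},\ j\le m}L_j^{2/3}\le\big(\eta\,2^sQ_{2^s}\big)^{2/3}.
\]
There are at most $\log_2(2m)$ such blocks, and $\sum_s2^sQ_{2^s}\le2\sum_lQ_l$. A second application of H\"older's inequality gives $L_*^{2/3}\le(\log_2(2m))^{1/3}\big(2\eta\sum_lQ_l\big)^{2/3}$, which is (iv).

The symmetric bounds follow by exchanging the roles of $x$ and $v$.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item For $m=1$ and $\kappa=1$, every line of Theorem \ref{t:main} is matched up to an absolute constant, apart from the additive terms $\Lambda_n$ and $\Lambda_{n'}$. We do not prove that these terms are necessary. For general $m$, a factor $\sqrt{\log_2(2m)}$ remains between the sum of the operator counts and the bound in Theorem \ref{t:lower}(iv).
\item Theorem \ref{t:lower} is restricted to zero-respecting methods. For equal $\mu_i$, the total gradient cost $\varrho\sqrt{n\mu/\varepsilon}$ is known to be necessary for all randomized methods \cite{WS}. The construction in (iii) spreads every link of the chain over all the summands. It is in the spirit of the lower bounds for nonconvex sums under individual smoothness in \cite{PTJ}.
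\end{enumerate}
\end{remark}

\end{document}
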